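\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\sf T}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\opt}{{\sf opt}}
\newcommand{\val}{{\sf val}}
\newcommand{\LFA}{\textnormal{\textsc{wtd-FLAg}}}
\newcommand{\SFA}{\textnormal{\textsc{sparse-wtd-FLAg}}}

\title{A Sharp and Universal Threshold for\\ Label Differential Privacy via Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brahmbhatt et al.\ showed that $m$ linear combinations of $n$ training examples, formed with i.i.d.\ $N(0,1)$ weights and no additive noise, are $(\eps,\delta)$-label differentially private for $m$ up to order $\eps^2n/\log(1/\delta)$. We determine the true limit, including its leading constant, on every dataset whose leverage scores are polylogarithmically small. For small $\delta$ it is $(1\pm o(1))\,\eps^2/(\kappa^2\log(1/\delta))$, where $\kappa$ is an explicit function of the leverage scores and residuals. On balanced $d$-dimensional data this is of order $\eps^2n^2/(d\log(1/\delta))$.

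The threshold is universal. It is the same for every centered sub-exponential weight distribution with a density bounded below on some interval. It is also unchanged when each aggregate uses only a small random bag of examples, of size $d\cdot\mathrm{polylog}(n/\delta)$ on balanced data. On such data, least squares on the aggregates has excess loss within a factor $O(\log(1/\delta))$ of the minimax rate for label-private algorithms. The proof also shows that sparse and non-Gaussian Johnson--Lindenstrauss transforms satisfy ordinary differential privacy on matrices with a large least singular value.
\end{abstract}

\section{Introduction}
Differential privacy (DP) \cite{DMNS} limits how much the output distribution of an algorithm may depend on any one record. When the features of a training set are public and only the labels are sensitive, the appropriate version is \emph{label differential privacy} (label-DP) \cite{CH}.

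Brahmbhatt, Saket, Havaldar, Nasery, Makhija and Raghuveer \cite{BSH} asked how much label privacy comes from aggregation alone. Their weighted feature and label aggregation mechanism, \LFA, releases $m$ weighted sums of all $n$ examples, with independent standard Gaussian weights. Their main theorem assumes that the labels lie in $[-B,B]$ and that every linear regressor has total squared loss at least $\gamma n$. For $\eps\le1$, it proves label-DP for $m$ up to a constant times $\eps^2\gamma n/(B^2\log(1/\delta))$.

The number of aggregates determines the accuracy of any model trained on them, so one would like to know how large it can really be. One would also like to know whether the Gaussian weights matter. The analysis in \cite{BSH}, like the sharper analyses of Gaussian sketches in \cite{WLMZ,Lev25}, uses the explicit Gaussian density of the output. There is no such formula when the weights are uniform or nonnegative, or when each aggregate is formed from a small hidden bag.

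\medskip\noindent{\bf Informal description of our results.} We answer both questions. The privacy of aggregation on a dataset is governed by one parameter $\kappa$, defined in \eqref{eq:kappa}. For \LFA\ we give an explicit bound in terms of $\kappa$ which implies the privacy theorem of \cite{BSH}. Our main theorem then locates the exact number of aggregates at which label-DP is lost. To first order, this number depends on the weights and the bag size only through the ratio of a weight's mean to its standard deviation.

\medskip\noindent{\bf Contributions of this paper.}
\begin{itemize}
\item We prove upper and lower bounds on the number of private aggregates that agree up to a factor $1+o(1)$. On balanced data they improve on \cite{BSH} by a factor of order $n/d$, and on the row-level bounds of \cite{Sheffet,WLMZ,Lev25} by a factor of order $d$.
\item We prove these bounds for non-Gaussian weights and for small overlapping bags.
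\item We deduce a nearly minimax optimal guarantee for linear regression, and ordinary DP for sparse and non-Gaussian random projections.
\end{itemize}

\noindent{\bf Organization of the paper.} Section \ref{sec:related} reviews earlier work. Section \ref{sec:results} states and discusses the results, Section \ref{sec:overview} outlines the proofs, and Section \ref{sec:prelim} collects tools. Sections \ref{sec:gauss} and \ref{sec:sparse} contain the privacy proofs. Utility is treated in Appendix \ref{app:utility}, and the examples that limit further improvement are in Appendix \ref{app:limits}.

\section{Related Work}\label{sec:related}
{\bf Aggregation and label-DP.} The closest work is \cite{BSH}, from which we take the model and the idea that the regression residual can play the role of noise. Other label-DP guarantees for learning from bags \cite{JFM,AMSR} are obtained by adding noise to the bag labels.

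\medskip\noindent{\bf Private random projections.} Blocki, Blum, Datta and Sheffet \cite{BBDS} proved that the Gaussian Johnson--Lindenstrauss transform is private on matrices with large singular values, and asked about other versions of the transform. The Gaussian analysis was refined by Sheffet \cite{Sheffet} and by Lev et al.\ \cite{Lev25}. Wei, Lu, Magdon-Ismail and Zikas \cite{WLMZ} gave an exact expression for the privacy profile of two Gaussians, and showed that leverage governs the effect of adding or removing a row. Upadhyay \cite{Upadhyay} gave counterexamples for several sparse and fast transforms, and designed a private transform that starts with a Hadamard rotation. The recent fast mechanism of Lev et al.\ \cite{Lev26} applies a public fast sketch, and obtains privacy from a subsequent dense Gaussian sketch and additive noise. We know of no earlier sharp privacy threshold for noiseless sketches with sparse or non-Gaussian i.i.d.\ entries.

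\medskip\noindent{\bf Normal approximation.} Extracting a smooth component from a law that dominates Lebesgue measure on an interval is known as Nummelin splitting. Bally, Caramellino and Poly \cite{BCP} use it to prove central limit theorems in total variation. We combine it with the coordinate resampling of Stein's method \cite{Stein}.

\section{Problem Definition, Aggregation Mechanisms and Results}\label{sec:results}
A dataset is a pair $D=(X,y)$ with $X\in\R^{n\times d}$ and $y\in[-B,B]^n$. The rows of $X$ are $x_1,\dots,x_n$. We assume that $X$ has rank $d\ge1$; redundant columns can be deleted without affecting privacy. For $b\in\R^d$ and $\mathcal K\subseteq\R^d$ put $\val(D,b)=\|y-Xb\|^2$ and $\opt(D,\mathcal K)=\min_{b\in\mathcal K}\val(D,b)$. A \emph{neighbor} of $D$ is obtained by changing one label to another value in $[-B,B]$.

\begin{definition}
Two laws $P,\bar P$ are \emph{$(\eps,\delta)$-close} if $P(\mathcal E)\le e^\eps\bar P(\mathcal E)+\delta$ and $\bar P(\mathcal E)\le e^\eps P(\mathcal E)+\delta$ for all events $\mathcal E$. A mechanism is \emph{$(\eps,\delta)$-label-DP at $D$} if its output law on $D$ is $(\eps,\delta)$-close to its output law on each neighbor of $D$.
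\end{definition}

This is the form of guarantee proved in \cite{BSH}. Some condition on $D$ is unavoidable, since they show that there is no privacy when $y$ is in the column space of $X$.

\begin{definition}
A law $\nu$ on $\R$ is \emph{admissible} if, for some $c>0$, it satisfies $\int e^{c|t|}\,d\nu(t)<\infty$ and dominates $c$ times Lebesgue measure on some open interval.
\end{definition}

The Gaussian, uniform, Laplace and exponential laws are admissible. Atoms and nonzero means are allowed.

\begin{algorithm}[ht]
\caption{\SFA}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} $D=(X,y)$, a law $\nu$, an expected bag size $k\in(0,n]$, and $m\in\mathbb Z^+$.
\FOR{$j=1$ {\bf to} $m$}
\STATE Put each $l\in[n]$ in the bag $S_j$ independently with probability $q=k/n$.
\STATE Draw $w_{lj}\sim\nu$ independently for $l\in S_j$, and set $w_{lj}=0$ for $l\notin S_j$.
\ENDFOR
\STATE {\bf Output:} the $m$ aggregates $\big(\sum_l w_{lj}x_l,\ \sum_l w_{lj}y_l\big)$, $j\in[m]$.
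\end{algorithmic}
\end{algorithm}

The mechanism \LFA\ is the case $\nu=N(0,1)$, $k=n$ of Algorithm \ref{alg}. In contrast to the disjoint-bag variant in \cite{BSH}, our bags overlap and are not released. Let $\beta=\E w/\sqrt{\Var w}$ for a single weight $w\sim(1-q)\delta_0+q\nu$. Then $\beta=0$ if $\nu$ is centered, and $\beta^2=\Theta(k/n)$ otherwise.

Let $H$ be the orthogonal projection onto the column space of $X$, and set
\[
h_i=H_{ii},\qquad r=y-Hy,\qquad \sigma^2=\|r\|^2=\opt(D,\R^d).
\]
We assume $\sigma>0$. The leverage scores of $[X\,|\,y]$ are $\ell_i=h_i+r_i^2/\sigma^2\le 1$. Define $\eta=2B/\sigma$, $\tau=\max\{\ell_1,\dots,\ell_n,\eta^2\}$, and
\begin{equation}\label{eq:kappa}
\kappa_\beta^2=\max_{i\in[n]}\ \max_{\Delta:\,|y_i+\Delta|\le B}\ \frac{\Delta^2}{\sigma^2}\left(2h_i+2\beta^2+\frac{(2r_i+\Delta)^2}{\sigma^2}\right).
\end{equation}

In the utility statements, $\mathcal K$ is any nonempty closed convex set, for example $\R^d$ or the ball used in \cite{BSH}. The estimator $\hat b$ minimizes the squared loss on the aggregates over $\mathcal K$. If $\beta\ne0$, the aggregates are first paired off and each pair is replaced by its difference.

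Our first result concerns the original mechanism. It is proved in Section \ref{sec:gauss} and Appendix \ref{app:utility}.

\begin{theorem}\label{thm:gauss}
If $\eta<1$ and $\delta\in(0,1)$, then \LFA\ is $(\eps,\delta)$-label-DP at $D$ for
\[
\eps=\frac{1}{(1-\eta)^2}\left(\frac{m\kappa_0^2}{2}+\kappa_0\sqrt{m\log(1/\delta)}+\kappa_0\log(1/\delta)\right).
\]
Moreover, for an absolute constant $C$, if $\zeta\in(0,1)$ and $m\ge C(d+\log(1/\zeta))$, then with probability at least $1-\zeta$ we have $\val(D,\hat b)\le\big(1+C(d+\log(1/\zeta))/m\big)\opt(D,\mathcal K)$.
\end{theorem}

The main result is proved in Section \ref{sec:sparse} and Appendix \ref{app:utility}.

\begin{theorem}\label{thm:main}
For every admissible $\nu$ and every $\theta\in(0,1)$ there is $K=K(\nu,\theta)\ge2$ with the following property. Let $0<\eps\le1$ and $0<\delta\le1/K$, and put
\[
L=\log\frac n\delta,\qquad M=\frac{\eps^2}{\kappa_\beta^2\log(1/\delta)}.
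\]
Suppose that $k\ge Kn\tau L^7$ and $M\ge KL^5$.
\begin{enumerate}
\item[(i)] If $m\le(1-\theta)M$, then \SFA\ is $(\eps,\delta)$-label-DP at $D$.
\item[(ii)] If $m\ge(1+\theta)M$ and $\delta\le\eps^K$, then it is not $(\eps,\delta)$-label-DP at $D$.
\end{enumerate}
Moreover, for a constant $C=C(\nu)$, if $\zeta\in(0,1)$ and $m\ge C(d+\log(1/\zeta))$, then with probability at least $1-\zeta$ we have $\val(D,\hat b)\le\big(1+Cd/(\zeta m)\big)\opt(D,\mathcal K)$.
\end{theorem}

The proof allows an entire row to change, which gives the following.

\begin{corollary}\label{cor:jl}
Let $\nu$ be admissible and centered, and let $\theta,K,\eps,\delta,L$ be as in Theorem \ref{thm:main}. Let $Z$ be a matrix with $n$ rows, each of norm at most $1$, such that $Z\T Z\succeq\lambda I$ with $\lambda>0$. Let $\bar Z$ be obtained by replacing one row by any vector of norm at most $1$. Put $M=\eps^2\lambda^2/(2\log(1/\delta))$, and suppose that $KL^7/\lambda\le q\le1$, $M\ge KL^5$ and $m\le(1-\theta)M$. If $\Omega\in\R^{m\times n}$ has i.i.d.\ entries with law $(1-q)\delta_0+q\nu$, then the laws of $\Omega Z$ and $\Omega\bar Z$ are $(\eps,\delta)$-close.
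\end{corollary}

\subsection{Discussion of Results}\label{sec:discussion}
{\bf The earlier theorem is a special case.} The hypotheses of the main theorem of \cite{BSH} imply
\[
\eta\le\tfrac12,\qquad \eta\log\tfrac2\delta\le\tfrac{c_0\eps}{10},\qquad m\eta^2\le\tfrac{\eps}{40},\qquad m\eta^2\log\tfrac2\delta\le\tfrac{c_0\eps^2}{100},
\]
where $c_0=0.145$ is the value used there for the Hanson--Wright constant. Lemma \ref{lem:geom} gives $\kappa_0\le\eta(2+\eta)\le5\eta/2$. Theorem \ref{thm:gauss} therefore yields the privacy parameter $(\frac5{16}+\sqrt{c_0}+c_0)\eps<\eps$. The constants also improve. For the US Census parameters reported in \cite{BSH} ($n=131{,}903{,}910$, $\gamma=64.22$, $B=25.5$), at $\eps=1$ and $\delta=10^{-8}$, the bound $\kappa_0\le\eta(2+\eta)$ alone permits $40{,}000$ aggregates in place of $247$.

\medskip\noindent{\bf Quadratically many aggregates.} Let $h=\max_ih_i$, which depends only on the public features. Under the assumption $\sigma^2\ge\gamma n$ of \cite{BSH}, Lemma \ref{lem:geom} gives
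\begin{equation}\label{eq:public}
\kappa_0^2\le\frac{72B^4h}{\gamma^2n},\qquad \tau\le\frac{5B^2h}{\gamma}.
\end{equation}
Thus $m$ and $k$ can be chosen with no new assumption on the labels. Call $D$ \emph{balanced} if $\gamma=\Omega(B^2)$ and $h=O(d/n)$. Then $\tau=\Theta(d/n)$ and $\kappa_\beta^2=\Theta((d+n\beta^2)/n^2)$. For large $n$, the permitted number of aggregates is as follows, in units of $\eps^2/\log(1/\delta)$ and up to constants.
\begin{center}
\begin{tabular}{llll}
\hline
Analysis & Weights & Bag size & Aggregates\\ \hline
\cite{BSH} & Gaussian & $n$ & $n$\\
Row-level bounds \cite{Sheffet,WLMZ,Lev25} & Gaussian & $n$ & at most $n^2/d^2$\\
Theorem \ref{thm:main} & admissible, centered & $k\gtrsim dL^7$ & $n^2/d$ (sharp)\\
Theorem \ref{thm:main} & admissible, not centered & $k\gtrsim dL^7$ & $n^2/k$ (sharp)\\ \hline
\end{tabular}
\end{center}
For example, when $d=\sqrt n$ both earlier bounds are of order $n$, whereas the threshold for centered weights is of order $n^{3/2}$. The last row shows that for nonnegative weights, smaller bags are more private.

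\medskip\noindent{\bf Utility.} Take balanced data, centered weights and $m=\Theta(M)$, with $M$ at least a large multiple of $d$. With probability $0.99$ the relative excess loss is
\[
O\!\left(\frac{d^2\log(1/\delta)}{\eps^2n^2}\right).
\]
The theorem of \cite{BSH} guarantees at best $O\big(\sqrt{d\log(1/\delta)/(\eps^2n)}\big)$. Part of this gain is the rate $d/m$ for sketched least squares, which is well known \cite{Sarlos,PW}. The rest comes from the larger $m$. By Appendix \ref{app:limits}, no label-DP algorithm can guarantee $o(d^2/(\eps n)^2)$ on balanced data.

\medskip\noindent{\bf The hypotheses.} Appendix \ref{app:limits} also shows that Theorem \ref{thm:main}(i) fails for every discrete $\nu$, and that it can fail when $k\le(d-1)/2$. On balanced data, the required bag size is therefore optimal up to a factor $O(L^7)$.

\section{Overview of our Techniques}\label{sec:overview}
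{\bf Theorem \ref{thm:gauss}.} After a linear change of coordinates, an aggregate has covariance $I$ on $D$ and $I+\Gamma$ on a neighbor. A label change affects only the last row and column, and $\kappa_0$ is the largest possible value of $\|\Gamma\|_F$. The rest is a Gaussian computation of the kind found in \cite{BSH,WLMZ,Lev25}.

\medskip\noindent{\bf Theorem \ref{thm:main}.} It is not enough to replace each aggregate by a Gaussian using a central limit theorem. With $m$ near $n^2/d$, that would require a total variation error below $\delta/m$ per aggregate, far smaller than such theorems provide. We instead approximate the \emph{difference} between the two neighboring laws, with an error that is small relative to that difference.

First, the weights of the unchanged examples contain a hidden Gaussian component. Outside a very rare event, their weighted sum can be written as $Y+sG$, with $G$ an independent standard Gaussian vector and $s^2\asymp1/L$. This gives a smooth density $f$ and a uniform bound on the likelihood ratio. On its own it loses logarithmic factors, because it ignores the randomness in $Y$.

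Second, we recover those factors by showing that in every unit direction $u$,
\[
\partial_uf\approx-(u\T z)f,\qquad \partial_u^2f\approx\big((u\T z)^2-1\big)f\qquad\text{in }L^1.
\]
These identities are exact for the standard Gaussian. To prove them we divide the examples into two halves, and let the hidden Gaussian of each half smooth a Stein identity for the other. The error depends on $\tau/q$ and $L$, with no further dependence on the dimension.

The two identities determine the variance of the privacy loss to first order. Bernstein's inequality then gives part (i), and Kolmogorov's converse to it gives part (ii).

\section{Preliminaries}\label{sec:prelim}
We use the standard fact that if $P[\log(dP/d\bar P)>\eps]\le\delta$, then $P(\mathcal E)\le e^\eps\bar P(\mathcal E)+\delta$ for all $\mathcal E$.

\begin{lemma}[\cite{BLM}; {\cite[Lemma 8.1]{LT}}]\label{lem:scalar}
Let $X_j$ be independent and centered, with $|X_j|\le b$ and total variance $v$.
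\begin{enumerate}
\item[(a)] (Bernstein) $\Pr[\sum_jX_j>\sqrt{2vx}+bx/3]\le e^{-x}$ for all $x>0$.
\item[(b)] (Kolmogorov) For each $\alpha>0$ there is $C_\alpha$ such that $\Pr[\sum_jX_j>t]\ge e^{-(1+\alpha)t^2/(2v)}$ whenever $C_\alpha\sqrt v\le t\le v/(C_\alpha b)$.
\item[(c)] (Rosenthal) $\E(\sum_jX_j)^8\le C(v^4+\sum_j\E X_j^8)$ for an absolute constant $C$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Matrix Chernoff \cite{Tropp}]\label{lem:chernoff}
Let $X_j$ be independent positive semidefinite $p\times p$ matrices with $\|X_j\|\le\tau$ and $\sum_j\E X_j\succeq\lambda I$. Then $\sum_jX_j\succeq(\lambda/2)I$ with probability at least $1-pe^{-\lambda/(8\tau)}$.
\end{lemma}

For $N\sim N(0,1)$ and $|t|<1/2$ we have $\log\E e^{t(N^2-1)}\le t^2/(1-2|t|)$. As in \cite[Section 2.4]{BLM}, it follows that for independent standard Gaussians $N_j$ and any real vector $c$,
\begin{equation}\label{eq:chi}
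\Pr\Big[\sum_jc_j(N_j^2-1)>2\|c\|_2\sqrt x+2\|c\|_\infty x\Big]\le e^{-x}.
\end{equation}

\noindent{\bf Normal form.} Let the columns of $U$ be an orthonormal basis of the column space of $X$, and let $p=d+1$. The matrix $A=[U\,|\,r/\sigma]$ satisfies $A\T A=I_p$, and its rows $a_l$ satisfy $\|a_l\|^2=\ell_l$. It is obtained from $[X\,|\,y]$ by invertible column operations. Apply the same operations to the neighbor with $\bar y_i=y_i+\Delta$. The result $\bar A$ is $A$ with the row $a=a_i$ replaced by $a+g$, where $g=(0,\dots,0,\Delta/\sigma)$ and $\|g\|\le\eta$. It therefore suffices to compare $m$ independent copies of $A\T w$ with $m$ independent copies of $\bar A\T w$, where $w\in\R^n$ is a weight vector. Put
\[
\Gamma=\bar A\T\bar A-I=ag\T+ga\T+gg\T .
\]
Summing the squares of the entries in the last row and column gives
\begin{equation}\label{eq:frob}
\|\Gamma\|_F^2+2\beta^2\|g\|^2=\frac{\Delta^2}{\sigma^2}\left(2h_i+2\beta^2+\frac{(2r_i+\Delta)^2}{\sigma^2}\right),
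\end{equation}
and $\kappa_\beta^2$ is the maximum of this quantity over neighbors.

\begin{lemma}\label{lem:geom}
We have $\eta^2\ge1/n$, $\kappa_0\le\eta(2+\eta)$, and
\[
2^{-10}\eta^2(\tau+\beta^2)\le\kappa_\beta^2\le9\eta^2(\tau+\beta^2).
\]
If $\sigma^2\ge\gamma n$, then \eqref{eq:public} holds.
\end{lemma}
\begin{proof}
The first claim follows from $\sigma^2\le\|y\|^2\le nB^2$. Both upper bounds on $\kappa$ follow from $2h_i+(2r_i+\Delta)^2/\sigma^2\le(2\sqrt{\ell_i}+\eta)^2$.

For the lower bound, take $i$ maximizing $\ell_i$, and $\Delta_0\in\{B,-B\}$ with $|y_i+\Delta_0|\le B$. For one of $\Delta\in\{\Delta_0,\Delta_0/2\}$ we have $|2r_i+\Delta|\ge\max\{B/4,\,2|r_i|/3\}$. For this choice $\Delta^2/\sigma^2\ge\eta^2/16$ and $2h_i+(2r_i+\Delta)^2/\sigma^2\ge\tau/64$.

Finally, $|(Hy)_i|\le\sqrt{h_i}\,\|y\|\le B\sqrt{hn}$ and $hn\ge d\ge1$. Hence $|r_i|$ and $|r_i+\Delta|$ are at most $2B\sqrt{hn}$. Substituting, and using $\gamma\le B^2$, gives \eqref{eq:public}.
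\end{proof}

\section{Privacy Analysis of \LFA}\label{sec:gauss}
This section proves the privacy part of Theorem \ref{thm:gauss}. In normal form, one aggregate has law $P=N(0,I)$ on $D$ and $\bar P=N(0,I+\Gamma)$ on the neighbor. The eigenvalues $\lambda_j$ of $\Gamma$ satisfy $\sum_j\lambda_j^2\le\kappa_0^2$ by \eqref{eq:frob}. Since $\|\bar Az\|\ge\|Az\|-|g\T z|\ge(1-\eta)\|z\|$, they also satisfy $1+\lambda_j\ge(1-\eta)^2$.

Under $\bar P$, the privacy loss $\log(d\bar P/dP)$ is distributed as
\[
\tfrac12\sum_j\big(\lambda_jN_j^2-\log(1+\lambda_j)\big).
\]
Under $P$, the loss $\log(dP/d\bar P)$ has the same form with $\lambda_j'=-\lambda_j/(1+\lambda_j)$ in place of $\lambda_j$. The two means are nonnegative, and their sum is $\frac12\sum_j\lambda_j^2/(1+\lambda_j)\le\kappa_0^2/(2(1-\eta)^2)$. The vectors $(\lambda_j)$ and $(\lambda_j')$ both have Euclidean norm at most $\kappa_0/(1-\eta)^2$. Sum over the $m$ independent aggregates and apply \eqref{eq:chi} with $x=\log(1/\delta)$. In each direction, the total loss exceeds the stated $\eps$ with probability at most $\delta$. \qed

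\section{Privacy Analysis of \SFA}\label{sec:sparse}
In this section $C$, $c$ and the constants in $O(\cdot)$ are positive and depend only on $\nu$. The main work is the following description of one aggregate, in which the change $g$ may point in any direction.

\begin{proposition}\label{prop:one}
Let $n\ge2$, and let $A\in\R^{n\times p}$ satisfy $A\T A=I$ and $\|a_l\|^2\le\tau$ for every row $a_l$. Let $\bar A$ be obtained by replacing the row $a=a_i$ by $a+g$, where $\|g\|\le\eta$ and $1/n\le\eta^2\le\tau$. Let $L\ge\log n$, and put
\[
\Gamma=\bar A\T\bar A-I,\qquad\rho=\sqrt{\tau/q},\qquad\kappa_*=\eta(\sqrt\tau+|\beta|).
\]
Suppose that $\rho L^{7/2}$ is at most a sufficiently small constant depending on $\nu$. Then there are probability measures $P'$ and $\bar P'$, within total variation distance $e^{-30L}$ of the laws of $A\T w$ and $\bar A\T w$ respectively, such that $d\bar P'=(1+R)\,dP'$ with $|R|\le C\kappa_*L^2$ and
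\[
2\int R^2\,dP'=\|\Gamma\|_F^2+2\beta^2\|g\|^2+O\Big(\kappa_*^2\sqrt{\rho L^{7/2}+L^{-4}}\Big).
\]
\end{proposition}

We prove this in Sections \ref{sec:hidden}--\ref{sec:ratio}. The hypotheses give $\rho\ge n^{-1/2}\ge e^{-L/2}$ and $\kappa_*\ge e^{-L}$, which lets us absorb exponentially small errors. They also force $n$ and $L$ to be large, and they give $1/n\le\tau\le q$ and $p\le n$.

\subsection{A hidden Gaussian component}\label{sec:hidden}
Choose $C_0=C_0(\nu)$ so that $\nu(|t|>C_0L)\le e^{-50L}$, and replace every weight of magnitude above $C_0L$ by zero. This costs $ne^{-50L}$ in total variation. It changes the first two moments of $\nu$, and hence $\beta$, by $O(e^{-25L})$, which does not affect the conclusion. We may therefore work with the truncated weights.

We have $cq\le\Var w_l\le Cq$. The variables $\xi_l=(w_l-\E w_l)/\sqrt{\Var w_l}$ are i.i.d.\ with mean $0$ and variance $1$, and
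\begin{equation}\label{eq:xi}
|\xi_l|\le CL/\sqrt q,\qquad \E|\xi_l|^j\le Cq^{1-j/2}\quad(2\le j\le8),\qquad|\beta|\le C\sqrt q.
\end{equation}
Divide both aggregates by $\sqrt{\Var w_l}$ and subtract $\beta\sum_la_l$. They become $W+v_0$ and $W+v_1$, where
\[
W=\sum_{l\ne i}\xi_la_l,\qquad v_t=\xi_ia+t(\xi_i+\beta)g\quad(0\le t\le1).
\]
Here $v_t$ is independent of $W$, and $\|v_t\|\le\sqrt\tau\,(2|\xi_i|+|\beta|)\le C\rho L$.

Fix a partition $[n]\setminus\{i\}=T_1\cup T_2$ such that $\Sigma_j:=\sum_{l\in T_j}a_la_l\T\succeq I/8$ for $j=1,2$. One exists: for a uniformly random partition $\E\Sigma_j\succeq I/4$, so by Lemma \ref{lem:chernoff} each half fails with probability at most $ne^{-1/(32\tau)}<1/2$. Let $\mu_j$ be the law of $W_j=\sum_{l\in T_j}\xi_la_l$.

\begin{lemma}\label{lem:hidden}
Let $\varphi$ be the density of $N(0,s^2I_p)$, where $s^2=c/L$ for a suitable $c$. For $j=1,2$ there is a probability measure $\pi_j$ such that $\tilde\mu_j=\pi_j*\varphi*\varphi$ is within total variation distance $e^{-48L}$ of $\mu_j$. The integral of $\|z\|^{16}$ under either $\mu_j$ or $\tilde\mu_j$ is at most $Ce^{32L}$.
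\end{lemma}
\begin{proof}
Suppose that $\nu$ dominates $c_1$ times Lebesgue measure on $\mathcal I=[t_0-2r_0,t_0+2r_0]$. The same holds after truncation, since $L$ is large. Let $\omega=\omega'+r_0N/(10\sqrt L)$, where $\omega'$ is uniform on $[t_0-r_0,t_0+r_0]$ and $N\sim N(0,1)$ is independent. Then $\Pr[\omega\notin\mathcal I]\le e^{-50L}$, and the law of $\omega$ conditioned on $\mathcal I$ has density at most $1/r_0$. So the law of $w_l$ is a mixture in which this conditional law has mass $c_1r_0q$.

Generate the weights from this mixture, and let $J$ be the set of $l\in T_j$ that use this component. For $l\in J$, replace the weight by an unconditioned copy $\omega_l'+r_0N_l/(10\sqrt L)$ of $\omega$. This costs at most $ne^{-50L}$ in total variation. Given everything except the $N_l$, the modified $W_j$ is Gaussian with covariance
\[
\frac{r_0^2}{100L\Var w_1}\sum_{l\in J}a_la_l\T .
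\]
By Lemma \ref{lem:chernoff}, $\sum_{l\in J}a_la_l\T\succeq(c_1r_0q/16)I$ except with probability $ne^{-c/\rho^2}\le ne^{-50L}$. In that case the covariance is at least $2s^2I$, for a suitable $s^2=c/L$. On the exceptional event, replace the vector by a sample from $N(0,2s^2I)$. Every conditional law now has $\varphi*\varphi$ as a convolution factor, and hence so does their mixture $\tilde\mu_j$. The total cost is at most $2ne^{-50L}\le e^{-48L}$.

For the moments, $\|\sum_l\xi_la_l\|\le(\sum_l\xi_l^2)^{1/2}$, and each original or modified $\xi_l$ has magnitude at most $C\sqrt n(L+|N_l|)$. The sixteenth moments are thus at most $C(nL)^{16}\le Ce^{32L}$.
\end{proof}

Let $f$ be the density of $\tilde\mu_1*\tilde\mu_2$. It is the density of a vector $V=Y+sG$, where $G\sim N(0,I_p)$ is independent of $Y$. The laws of $V$ and $W$ are within total variation distance $2e^{-48L}$. By Cauchy--Schwarz and Lemma \ref{lem:hidden},
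\begin{equation}\label{eq:transfer}
\int(1+\|z\|^8)\,d|\mu_j-\tilde\mu_j|\le Ce^{-8L},
\end{equation}
and the same bound holds for the difference between the laws of $W$ and $V$. Differentiating the Gaussian factor of $f$ gives
\begin{equation}\label{eq:smooth}
\|\partial_{z_1}\cdots\partial_{z_j}f\|_1\le CL^{j/2}\|z_1\|\cdots\|z_j\|\qquad(j\le3).
\end{equation}

For a unit vector $u$, the variable $u\T W$ has variance at most $1$. Its summands are bounded by $C\rho L\le L^{-1/2}$, and their eighth moments sum to at most $C\tau^3/q^3\le C$. Lemma \ref{lem:scalar}(a),(c) and \eqref{eq:transfer} therefore give
\begin{equation}\label{eq:tails}
\E(u\T V)^8\le C,\qquad\Pr\big[|u\T V|>6\sqrt L\big]\le3e^{-6L}.
\end{equation}

\subsection{Approximate Gaussian identities}
Fix a unit vector $u$. In this subsection $x$ denotes the function $x(z)=u\T z$.

\begin{lemma}\label{lem:stein}
For $j=1,2$, we have $\big\|(x\mu_j)*\varphi+\mu_j*\partial_{\Sigma_ju}\varphi\big\|_1\le C\rho L$.
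\end{lemma}
\begin{proof}
Let $\psi$ be measurable with $|\psi|\le1$. Put $F(z)=\E\psi(z+sG)$ and $u_l=u\T a_l$, so that $\sum_lu_l^2\le1$. All sums in this proof run over $T_j$. The integral of $\psi$ against the function in the statement is
\[
\mathcal D=\sum_lu_l\,\E\big[\xi_lF(W_j)-a_l\T\nabla F(W_j)\big].
\]
Let $(\xi_l')$ be an independent copy of $(\xi_l)$, and put $d_l=\xi_l'-\xi_l$. Exchanging $\xi_l$ and $\xi_l'$ shows that $\E[\xi_lF(W_j)]=\E[\xi_l'F(W_j+d_la_l)]$. Also $\E[\xi_l'\mid\xi]=0$ and $\E[\xi_l'd_l\mid\xi]=1$. Hence
\[
\mathcal D=\sum_lu_l\,\E\Big[\xi_l'\big(F(W_j+d_la_l)-F(W_j)-d_la_l\T\nabla F(W_j)\big)\Big].
\]
Define $\mathcal R(z)=e^{z\T G-\|z\|^2/2}-1-z\T G$ and $z_l=d_la_l/s$, with $G$ independent of $\xi$ and $\xi'$. The change of measure formula for a Gaussian shift gives
\[
\mathcal D=\E\Big[\psi(W_j+sG)\sum_lu_l\xi_l'\,\mathcal R(z_l)\Big].
\]
A direct computation gives $\E_G[\mathcal R(z)\mathcal R(z')]=e^{z\T z'}-1-z\T z'$, which lies in $[0,(z\T z')^2]$ when $|z\T z'|\le1$. This applies here, because $\|z_l\|\le C\rho L^{3/2}\le1$. By Cauchy--Schwarz,
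\[
\mathcal D^2\le s^{-4}\sum_{l,l'}|u_lu_{l'}|\,(a_l\T a_{l'})^2\ \E\big[|\xi_l'|d_l^2\,|\xi_{l'}'|d_{l'}^2\big].
\]
By \eqref{eq:xi}, the expectation is at most $C/q$ if $l\ne l'$, and at most $C/q^2$ if $l=l'$. Since $A\T A=I$,
\[
\sum_{l,l'}|u_lu_{l'}|(a_l\T a_{l'})^2\le\sum_lu_l^2\sum_{l'}(a_l\T a_{l'})^2\le\sum_lu_l^2\|a_l\|^2\le\tau,
\]
while the diagonal terms satisfy $\sum_lu_l^2\|a_l\|^4\le\tau^2$. Thus $\mathcal D^2\le CL^2(\rho^2+\rho^4)$. Taking the supremum over $\psi$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:hermite}
We have $\|\partial_uf+xf\|_1\le C\rho L$ and $\|\partial_u^2f-(x^2-1)f\|_1\le C\rho L^{3/2}$.
\end{lemma}
\begin{proof}
Put $\Phi=\partial_uf+xf$ and $\Phi_j=(x\tilde\mu_j)*\varphi+\tilde\mu_j*\partial_{\Sigma_ju}\varphi$. Lemma \ref{lem:stein} and \eqref{eq:transfer} give $\|\Phi_j\|_1\le C\rho L$. Since $x$ is linear, $xf=(x\tilde\mu_1)*\tilde\mu_2+(x\tilde\mu_2)*\tilde\mu_1$. Also $u=\Sigma_1u+\Sigma_2u+(a\T u)a$. Therefore
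\[
\Phi=\Big(\Phi_1*\pi_2+\Phi_2*\pi_1+(a\T u)\,\tilde\mu_1*\partial_a\varphi*\pi_2\Big)*\varphi .
\]
The function in parentheses has $L^1$ norm at most $C\rho L+\tau/s\le C\rho L$. This proves the first claim. Differentiating the final factor $\varphi$ also gives $\|\partial_u\Phi\|_1\le C\rho L^{3/2}$.

For the second claim, use the identity $\partial_u^2f-(x^2-1)f=\partial_u\Phi-x\Phi$. It remains to bound $\|x\Phi\|_1$. We have $\partial_uf(z)=-s^{-1}f(z)\,\E[u\T G\mid V=z]$, so
\[
\|x\Phi\|_1\le6\sqrt L\,\|\Phi\|_1+\E\Big[\big((u\T V)^2+s^{-1}|u\T V|\,|u\T G|\big)\mathbf 1\{|u\T V|>6\sqrt L\}\Big].
\]
By \eqref{eq:tails} and Cauchy--Schwarz, the last term is at most $C\sqrt L\,e^{-3L}\le C\rho$.
\end{proof}

\subsection{The likelihood ratio}\label{sec:ratio}
Let $f_t(z)=\E f(z-v_t)$. Then $f_0$ and $f_1$ are within total variation distance $2e^{-48L}$ of the laws of $W+v_0$ and $W+v_1$. Define
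\[
S(z)=\beta\,g\T z+\tfrac12\big(z\T\Gamma z-\operatorname{tr}\Gamma\big),
\]
and let $\Pi$ be the orthogonal projection onto the span of $a$ and $g$. The nuclear norm of $\Gamma=ag\T+ga\T+gg\T$ is at most $3\eta\sqrt\tau\le3\kappa_*$. Hence $|S(z)|\le C\kappa_*(1+\|\Pi z\|^2)$, and \eqref{eq:tails} gives $\int S^4f\le C\kappa_*^4$.

\medskip\noindent{\bf Step 1: expansion in $L^1$.} We have $\frac{d}{dt}f_t(z)=-\E[(\xi_i+\beta)\,\partial_gf(z-v_t)]$. Expand $\partial_gf(z-v_t)$ to first order in $v_t$. By \eqref{eq:smooth} and \eqref{eq:xi}, the remainder contributes at most
\[
CL^{3/2}\eta\,\E\big[|\xi_i+\beta|\,\|v_t\|^2\big]\le CL^{3/2}\eta\tau/\sqrt q\le C\kappa_*\rho L^{3/2}
\]
in $L^1$. Moreover $\int_0^1\E[(\xi_i+\beta)v_t]\,dt=a+\frac12(1+\beta^2)g$. Up to that remainder, $f_1-f_0$ therefore equals
\[
-\beta\,\partial_gf+\tfrac12\langle\Gamma,\nabla^2f\rangle+\tfrac12\beta^2\partial_g^2f .
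\]
The last term has $L^1$ norm at most $C\beta^2\eta^2L\le C\kappa_*\rho L$. Apply Lemma \ref{lem:hermite} to the first term in the direction of $g$, and to the second in the eigendirections of $\Gamma$. This gives the first of the bounds
\begin{equation}\label{eq:L1}
\|f_1-f_0-Sf\|_1\le C\kappa_*\rho L^{3/2},\qquad\|f_0-f\|_1\le C\tau L .
\end{equation}
The second follows from Taylor's formula and \eqref{eq:smooth}, since $\E v_0=0$ and $\E\|v_0\|^2\le\tau$.

\medskip\noindent{\bf Step 2: a uniform bound.} Put
\[
\phi_t=\frac{v_t\T G}{s}-\frac{\|v_t\|^2}{2s^2},\qquad\Lambda_t(G)=\E_{\xi_i}e^{\phi_t},\qquad\mathcal G=\{\|\Pi G\|\le10\sqrt L\}.
\]
Reweighting by $\Lambda_t$ turns the law of $G$ into that of $G+v_t/s$, and so turns the density of $V=Y+sG$ into $f_t$. Since $\|v_t\|/s\le1$ and $\Pi$ has rank at most two,
\[
\alpha_t:=\E[\Lambda_t\mathbf 1_{\mathcal G}]\ge1-e^{-(10\sqrt L-1)^2/2}\ge1-e^{-40L}.
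\]
Thus $f_t'(z)=f(z)\,\E[\Lambda_t\mathbf 1_{\mathcal G}\mid V=z]/\alpha_t$ is a probability density within total variation distance $e^{-40L}$ of $f_t$. Let $P'$ and $\bar P'$ have densities $f_0'$ and $f_1'$, up to undoing the common affine map of Section \ref{sec:hidden}. The total variation errors add up to less than $e^{-30L}$.

On $\mathcal G$ we have $|g\T G|/s\le C\eta L$ and $|\phi_t|\le CL\|v_t\|\le C\rho L^2\le1/2$. In particular $\Lambda_0\ge1/2$ there. Next,
\[
\frac{d\Lambda_t}{dt}=\beta\,\frac{g\T G}{s}+\E_{\xi_i}\left[(\xi_i+\beta)\left((e^{\phi_t}-1)\frac{g\T G}{s}-e^{\phi_t}\frac{g\T v_t}{s^2}\right)\right].
\]
Since $\E[|\xi_i+\beta|\,\|v_t\|]\le C\sqrt\tau$, this has magnitude at most $C\eta L|\beta|+C\eta L^2\sqrt\tau\le C\kappa_*L^2$ on $\mathcal G$. It follows that $|\Lambda_1/\alpha_1-\Lambda_0/\alpha_0|\le R_*\Lambda_0/\alpha_0$ on $\mathcal G$, where $R_*=C\kappa_*L^2$. Taking conditional expectations gives $f_1'=(1+R)f_0'$ with $|R|\le R_*$. We set $R=0$ where $f_0'=0$.

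\medskip\noindent{\bf Step 3: $R$ is close to $S$ in $L^2$.} Since $Rf_0'=f_1'-f_0'$, the bounds \eqref{eq:L1} give
\[
\|(R-S)f\|_1\le\|f_1'-f_0'-Sf\|_1+R_*\|f_0'-f\|_1\le C\kappa_*(\rho L^{3/2}+\tau L^3)\le C\kappa_*\rho L^{3/2}.
\]
Wherever $|R-S|>2R_*$, we have $|S|>R_*$ and $|R-S|\le2|S|$. Hence
\begin{equation}\label{eq:L2}
\int(R-S)^2f\le2R_*\|(R-S)f\|_1+4R_*^{-2}\int S^4f\le C\kappa_*^2\big(\rho L^{7/2}+L^{-4}\big).
\end{equation}
In addition, $|\int R^2(f_0'-f)|\le CR_*^2\tau L\le C\kappa_*^2\rho L^{7/2}$.

\medskip\noindent{\bf Step 4: the second moment of $S$.} By \eqref{eq:transfer}, $\int S^2f=\E S(W)^2+O(\kappa_*^2e^{-8L})$. Let $Q=A\Gamma A\T$, which has the same trace, Frobenius norm and nuclear norm as $\Gamma$. With all sums over indices other than $i$,
\[
S(W)=\beta\sum_l(g\T a_l)\xi_l+\sum_{l<l'}Q_{ll'}\xi_l\xi_{l'}+\frac12\sum_lQ_{ll}(\xi_l^2-1)-\frac12Q_{ii}.
\]
Each diagonal entry of $Q$ has magnitude at most $3\tau\kappa_*$, and these magnitudes sum to at most $3\kappa_*$. So the squares of the diagonal entries sum to at most $9\tau\kappa_*^2$. Since $\E\xi_l^4\le C/q$, the last two terms have $L^2$ norm $O(\rho\kappa_*)$.

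The first two terms are orthogonal. Row $i$ of $Q$ has squared norm $\|\Gamma a\|^2\le9\tau\kappa_*^2$, and $(g\T a)^2\le\tau\eta^2$. Hence their second moments sum to $\beta^2\|g\|^2+\frac12\|\Gamma\|_F^2+O(\tau\kappa_*^2)$. We conclude that
\[
\int S^2f=\beta^2\|g\|^2+\tfrac12\|\Gamma\|_F^2+O(\rho\kappa_*^2).
\]
This quantity is $O(\kappa_*^2)$. Step 3 and the triangle inequality in $L^2(f)$ now complete the proof of Proposition \ref{prop:one}. \qed

\subsection{From one aggregate to $m$ aggregates}
\begin{proof}[Proof of Theorem \ref{thm:main}(i) and (ii)]
Here $o(1)$ denotes a quantity that tends to $0$ as $K\to\infty$, uniformly in everything except $\nu$ and $\theta$. Write $\kappa=\kappa_\beta$ and $L_0=\log(1/\delta)$. We have $\rho L^{7/2}\le K^{-1/2}$ and $L\ge L_0\ge\log K$. Lemma \ref{lem:geom} gives $1/n\le\kappa_*\le C\kappa$, so $M\le Cn^2$.

Fix a neighbor, and apply Proposition \ref{prop:one} to the normal form. Put $\chi=\int R^2dP'$. By \eqref{eq:frob}, $2\chi\le(1+o(1))\kappa^2$, and $2\chi=(1+o(1))\kappa^2$ for a neighbor attaining the maximum in \eqref{eq:kappa}. The uniform bound $R_*$ on $|R|$ satisfies
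\begin{equation}\label{eq:small}
R_*L_0\le C\kappa L^2L_0\le C\eps\sqrt{L^5/M}=o(1)\,\eps .
\end{equation}
For $m\le3M$, replacing the true output laws by $P'^{\otimes m}$ and $\bar P'^{\otimes m}$ changes the additive term in either privacy inequality by at most $(1+e^\eps)me^{-30L}\le\delta/2$.

The privacy loss of one aggregate is $\log(1+R)$ under $\bar P'$, and $-\log(1+R)$ under $P'$. Both have magnitude at most $2R_*$. Both means are relative entropies, so they are nonnegative. They are at most $\chi$, because $R-R^2\le\log(1+R)\le R$ and $\int R\,dP'=0$. Both variances are $(1+O(R_*))\chi=(1+o(1))\chi$.

(i) Let $m\le(1-\theta)M$. Apply Lemma \ref{lem:scalar}(a) with $x=\log(2/\delta)=(1+o(1))L_0$. In either direction, with probability at least $1-\delta/2$, the total loss is at most
\[
m\chi+\sqrt{(2+o(1))m\chi L_0}+CR_*L_0\le\frac{\eps^2}{L_0}+\big(\sqrt{1-\theta}+o(1)\big)\eps\le\eps
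\]
for large $K$. The product measures are thus $(\eps,\delta/2)$-close, and the true laws are $(\eps,\delta)$-close.

(ii) Discarding aggregates preserves privacy, so we may take $m=\lceil(1+\theta)M\rceil$. Choose a neighbor attaining the maximum in \eqref{eq:kappa}. Under $\bar P'^{\otimes m}$, the total loss has nonnegative mean and variance $v=(1+\theta+o(1))\eps^2/(2L_0)$. Let $\mathcal E$ be the event that it exceeds $t=(1+\theta/4)\eps$. We have $\sqrt v/t=o(1)$, and $tR_*/v=o(1)$ by \eqref{eq:small}. Also $(1+\theta/4)^2/(1+\theta)<1-\theta/5$. For large $K$, Lemma \ref{lem:scalar}(b) therefore gives $\bar P'^{\otimes m}(\mathcal E)\ge\delta^{1-\theta/5}$. Since $P'^{\otimes m}(\mathcal E)\le e^{-t}\bar P'^{\otimes m}(\mathcal E)$,
\[
\bar P'^{\otimes m}(\mathcal E)-e^\eps P'^{\otimes m}(\mathcal E)\ge(1-e^{-\theta\eps/4})\,\delta^{1-\theta/5}\ge\frac{\theta\eps}{8}\,\delta^{1-\theta/5}\ge2\delta .
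\]
The last step uses $\delta^{\theta/10}\le\min\{\eps,\theta/16\}$, which follows from $\delta\le\min\{\eps^K,1/K\}$ for large $K$. For the true laws the difference is at least $3\delta/2$, so they are not $(\eps,\delta)$-close.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:jl}]
Multiply $Z$ and $\bar Z$ on the right by $(Z\T Z)^{-1/2}$. All rows then have squared norm at most $1/\lambda$, and $\lambda\le n$. Proposition \ref{prop:one} applies with $\beta=0$ and $\eta^2=\tau=\kappa_*=4/\lambda$. If the row $a$ is replaced by $\bar a$, then
\[
\|\Gamma\|_F^2=\|a\|^4+\|\bar a\|^4-2(a\T\bar a)^2\le2/\lambda^2 .
\]
The proof of part (i) now applies unchanged with $\kappa=\sqrt2/\lambda$.
\end{proof}

\section{Conclusions}
On data with small leverage scores, aggregation remains label-DP up to $(1\pm o(1))\eps^2/(\kappa_\beta^2\log(1/\delta))$ aggregates and no further. Neither Gaussian weights nor dense bags are needed to reach this limit.

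Theorem \ref{thm:gauss} has explicit constants and can be used for calibration. Theorem \ref{thm:main} is asymptotic: we have not computed $K$, and we do not expect the exponent $7$ to be optimal. It would be useful to determine the exact bag size at which the universal threshold sets in, and to extend the result to bags of fixed size.

\appendix
\section{Utility Analysis}\label{app:utility}
We prove the utility claims of Theorems \ref{thm:gauss} and \ref{thm:main}, following the basic-inequality argument of Pilanci and Wainwright \cite{PW}. We use the following consequence of Oliveira's theorem \cite{Oliveira}. Let $z_1,\dots,z_m\in\R^d$ be i.i.d.\ with $\E z_1z_1\T=I$ and $\E(u\T z_1)^4\le C_1$ for all unit $u$. If $m\ge C(d+\log(1/\zeta))$, where $C$ depends only on $C_1$, then $\frac1m\sum_jz_jz_j\T\succeq I/2$ with probability at least $1-\zeta/2$.

After taking differences if $\beta\ne0$, we have $m'\ge\lfloor m/2\rfloor$ aggregates. Rescaled to variance $1$, their weights are i.i.d.\ and centered, with fourth moment at most $C/q$. Let $\Omega$ be the $m'\times n$ matrix of these weights divided by $\sqrt{m'}$, so that $\hat b$ minimizes $\|\Omega(y-Xb)\|$ over $\mathcal K$. Every $z$ in the column space of $[X\,|\,y]$ has $\|z\|_\infty^2\le\|z\|^2\max_i\ell_i$, and $\max_i\ell_i\le q$ in both theorems. For a rescaled weight vector $\xi$, this gives
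\begin{equation}\label{eq:fourth}
\E(\xi\T z)^4\le3\|z\|^4+Cq^{-1}\|z\|_\infty^2\|z\|^2\le C\|z\|^4 .
\end{equation}
Hence, with probability at least $1-\zeta/2$, $\|\Omega z\|^2\ge\|z\|^2/2$ for all $z$ in the column space of $X$.

Let $b^*$ minimize $\val(D,\cdot)$ over $\mathcal K$, and put
\[
r^*=y-Xb^*,\qquad z=X(\hat b-b^*),\qquad t=U\T(\Omega\T\Omega-I)r^* .
\]
Convexity gives $\langle r^*,z\rangle\le0$. Optimality of $\hat b$ gives $\|\Omega z\|^2\le2\langle\Omega r^*,\Omega z\rangle$, and so
\[
\tfrac12\|z\|^2-2\langle r^*,z\rangle\le2\|t\|\,\|z\| .
\]
Thus $\|z\|\le4\|t\|$, and
\[
\val(D,\hat b)-\opt(D,\mathcal K)=\|z\|^2-2\langle r^*,z\rangle\le4\|t\|\,\|z\|\le16\|t\|^2 .
\]
Each of the $d$ coordinates of $t$ is an average of $m'$ i.i.d.\ centered variables, whose variance is at most $C\|r^*\|^2$ by \eqref{eq:fourth} and Cauchy--Schwarz. Markov's inequality gives $\|t\|^2\le Cd\|r^*\|^2/(\zeta m)$ with probability at least $1-\zeta/2$. This proves the claim in Theorem \ref{thm:main}.

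For \LFA\ and a unit vector $u\in\R^d$, the variable $u\T t$ is an average of $m$ independent centered Gaussian quadratic forms, each of Frobenius norm at most $\|r^*\|$. Apply \eqref{eq:chi} with $x=d\log5+\log(2/\zeta)$ to each point of a $\frac12$-net of the unit sphere of size at most $5^d$. This gives $\|t\|^2\le C(d+\log(1/\zeta))\|r^*\|^2/m$ with probability at least $1-\zeta/2$, which proves the claim in Theorem \ref{thm:gauss}. \qed

\section{Limits on Privacy and Utility}\label{app:limits}
{\bf Discrete weights.} Suppose that $\nu$ is concentrated on a countable set. Then an aggregate of $D$ lies in a countable set $\mathcal O$. Fix $i$. For all but countably many changes $\Delta$ to $y_i$, an aggregate of the neighbor lies outside $\mathcal O$ whenever $w_i\ne0$. So label-DP requires $\delta\ge1-\Pr[w_i=0]^m$, whatever the value of $\eps$.

\medskip\noindent{\bf Small bags.} Let $\nu=N(0,1)$ and $k\le(d-1)/2$, and suppose that any $d$ rows of $X$ are linearly independent. Let $\mathcal O$ be the set of vectors $[X\,|\,y]\T w$ for which $w_i\ne0$ and $w$ has fewer than $d$ nonzero entries. By Markov's inequality, an aggregate of $D$ lies in $\mathcal O$ with probability at least $q/2$.

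Now change $y_i$ by $\Delta\ne0$, and let $w'$ be the weight vector of an aggregate of this neighbor. Almost surely, $X\T w'$ lies in the span of a set of fewer than $d$ rows only if $w'$ is supported on that set. If the aggregate were the point of $\mathcal O$ given by $w$, linear independence would force $w'=w$. The label coordinates would then differ by $\Delta w_i\ne0$. So $\mathcal O$ has probability zero on the neighbor, and label-DP requires $\delta\ge1-(1-q/2)^m$.

\medskip\noindent{\bf Arbitrary label-DP algorithms.} The following is a standard group privacy argument. Let $\eps\le1$ and $\delta\le\eps/10$, and let $N=n/d\ge8/\eps$ be an integer. Let $X$ be the indicator matrix of $d$ groups of size $N$, and put $t=\lfloor1/\eps\rfloor$. In each group, fix $N-t$ labels in $\{B,-B\}$, divided as evenly as possible. However the other labels are chosen in $\{B,-B\}$, we have $h=d/n$ and $\frac{15}{16}nB^2\le\sigma^2\le nB^2$, so the dataset is balanced.

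Give the other $t$ labels of each group a common random sign, independently across groups. The optimal coefficient $b_j^*$ is the mean label of group $j$, and flipping that group's sign moves it by $2tB/N$. For an algorithm that is $(\eps,\delta)$-label-DP at all these datasets, the output laws before and after the flip are $(1,e/10)$-close. Any test between them thus has average error at least $(1-e/10)/(2e)>1/8$. Consequently $|\hat b_j-b_j^*|\ge tB/N$ with probability at least $1/8$ for each $j$. With probability at least $1/16$, this happens for at least $d/16$ groups. The excess loss is $N\|\hat b-b^*\|^2$, so on that event the relative excess loss is at least $t^2/(16N^2)=\Omega(d^2/(\eps n)^2)$.

\end{document}
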